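# A Tight Time–Accuracy Trade-off for Maximum $k$-Biplex Search under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-biplex is a bipartite subgraph in which each vertex misses at most $k$ vertices of the other side. Maximum $k$-biplex search asks for one with the most edges, subject to a lower bound $\theta\ge 2k+1$ on both side sizes. Branching algorithms solve it in time $O^*(\gamma_k^n)$ with $\gamma_k\to2$, and large $k$ is regarded as the hard case. We show that once a small error $\varepsilon$ is allowed, the problem becomes easier as $k$ grows.

Let $\Lambda=\min\{n,\,n/(\varepsilon^2k)\}$. We give a deterministic polynomial-space algorithm with running time $2^{O(\Lambda\log\Lambda)}n^{O(1)}$. It returns a $k$-biplex with at least $1-\varepsilon$ times the optimal number of edges and at least $(1-\varepsilon)\theta$ vertices on each side.

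We then prove that time $2^{\Lambda^{1-\rho}}n^{O(1)}$ is impossible for every $\rho>0$ under the Satisfiability Hypothesis of Stearns and Hunt. This holds separately for each mildly regular choice of $k(n)$ and $\varepsilon(n)$, provided that $\varepsilon$ and $k/n$ are below an absolute constant and $\Lambda\ge(\log n)^{1+\Omega(1)}$. Both bounds also hold for maximum $k$-plex search.

## 1 Introduction

Records of who bought which item, or who wrote which paper, form bipartite graphs, and communities appear in them as nearly complete subgraphs. A single missing record destroys a biclique. The $k$-biplex model [18] is more tolerant, since it lets every vertex miss $k$ vertices of the other side. Larger or noisier communities call for larger values of $k$.

Large $k$ is also where current algorithms struggle. Yu and Long [23] gave a branching algorithm for maximum $k$-biplex search with a base below 2 for each $k$. Cui, Li, Dai and Wang [5] recast the problem as bounded-degree deletion in the complement graph and reported the bases $1.725$, $1.856$ and $1.928$ for $k=1,2,3$. These bases tend to 2, and the loss of efficiency at larger $k$ is the main motivation of [5].

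This raises the question of how the difficulty of the problem itself depends on $k$. We show that the answer depends on the accuracy $\varepsilon$ that is demanded, through the single quantity
$$\Lambda=\min\Big\{n,\ \frac{n}{\varepsilon^2k}\Big\}.$$

**Contributions.** Our results are as follows.

*A sketch-based algorithm.* We give a deterministic polynomial-space algorithm that runs in time $2^{O(\Lambda\log(2\min\{k,\Lambda\}))}n^{O(1)}$ (Theorem 1). It loses a factor $1-\varepsilon$ in the number of edges and in the size threshold, and it does not relax $k$. For fixed $\varepsilon$, the base of its running time tends to 1 as $k$ grows.

*A matching lower bound.* Under the Satisfiability Hypothesis (SH), the exponent cannot be lowered to $\Lambda^{1-\rho}$ (Theorem 3). The bound applies to every mildly regular pair $k(n),\varepsilon(n)$ with $\varepsilon$ and $k/n$ small and $\Lambda\ge(\log n)^{1+\Omega(1)}$. The main difficulty is to obtain the square of $\varepsilon$. We do so by storing almost $\varepsilon^{-2}$ independent choices in a single set of $O(k)$ vertices.

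*Consequences.* For $k=n^\kappa$ with $0<\kappa<1$ and $\varepsilon$ a small multiple of $n^{-\eta}$, the optimal time under SH is $\exp(n^{\min\{1,\,1-\kappa+2\eta\}\pm o(1)})$. There is a polynomial-time approximation scheme for $k\ge n\log\log n/\log n$, and under SH there is none for $k=n/(\log n)^{1+\rho}$. The same trade-off holds for $k$-plexes.

These are worst-case asymptotic results. They give no speedup for the values $k\le6$ used in the experiments of [5].

## 2 Preliminaries

Let $G=(U,V,E)$ be a bipartite graph with $n$ vertices. Table 1 lists our notation. Logarithms are binary, and $z^+=\max\{z,0\}$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\overline G$ | the bipartite complement of $G$ |
| $U_S,\ V_S,\ E_S$ | the two sides and the edge set of $G[S]$ |
| $\overline N(v)$ | the non-neighbors of $v$ on the opposite side |
| $d_S(v),\ \overline d_S(v)$ | the numbers of neighbors and non-neighbors of $v$ in $S$, also for $v\notin S$ |
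| $\alpha(\Gamma)$ | the independence number of a graph $\Gamma$ |

**Definition 1 ($k$-biplex).** For an integer $k\ge1$, a set $S\subseteq U\cup V$ is a *$k$-biplex* if $\overline d_S(v)\le k$ for all $v\in S$. Given $\theta\ge2k+1$, it is *feasible* if $|U_S|,|V_S|\ge\theta$. We write $\mathrm{OPT}$ for the largest $|E_S|$ of a feasible $k$-biplex.

Equivalently, $\overline G[S]$ has maximum degree at most $k$. The vertices outside $S$ then form a *$k$-bounded-degree deletion* ($k$-BDD) of $\overline G$ [5].

**Problem statement ($\varepsilon$-approximate maximum $k$-biplex search).** The input is $G$, $k$, $\theta\ge2k+1$ and $\varepsilon\le1/2$, where $1/\varepsilon$ is an integer. If a feasible $k$-biplex exists, the task is to return a $k$-biplex $S$ with
$$|E_S|\ge(1-\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad |U_S|,|V_S|\ge(1-\varepsilon)\theta .$$
For $\varepsilon<1/n^2$ this is the exact problem.

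**Hardness assumption.** SH [19] states that for every $\rho>0$, no deterministic algorithm decides 3-SAT on $m$ clauses in time $O(2^{m^{1-\rho}})$. Preprints of 2026 refute the stronger Exponential Time Hypothesis (see [8]). They do not contradict SH, which has been put forward as its replacement [12].

### 2.1 Existing Solutions

Yu and Long [23] branch on a vertex with more than $k$ non-neighbors. Cui et al. [5] branch on which of its non-neighbors to delete. Both rules discard only a small share of the search space when $k$ is large. Pan et al. [15] first shrink the graph to a core, but their degree conditions also weaken as $k$ grows.

For fixed $k$, the biplex condition is a CNF formula of width $k+2$, so the new satisfiability algorithms [8] apply to it. Their bounds depend on the width, and they do not give time $2^{n^{1-\Omega(1)}}$. We know of no earlier approximation scheme for the problem above, and of no lower bound that depends on both $k$ and $\varepsilon$.

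## 3 A Sketch-based Algorithm

The constraint $\overline d_S(v)\le k$ is linear, but it applies only when $v\in S$. If we knew roughly how many non-neighbors every vertex has in an optimal solution, we could decide which constraints to impose and solve a linear program. We guess this information from a small sample, following the exhaustive sampling method of Arora, Karger and Karpinski [2].

Put $\delta=\varepsilon/50\le1/100$. We assume $n>4k$, since otherwise nothing is feasible. In Sections 3.1 and 3.2 we also assume
$$\delta^2k\ge12\lceil\log(1/\delta)\rceil. \tag{1}$$
In particular $\delta^2k\ge84$ and $\Lambda=n/(\varepsilon^2k)$.

### 3.1 Non-degree Sketches

**Definition 2 (Sketch).** For $\ell:U\cup V\to\mathbb Q_{\ge0}$, let $C_\ell=\{v:\ell(v)\le(1+\delta)k\}$. Given a $k$-biplex $S$, we say that $\ell$ is *correct at $v$* if

- (a) $v\in S$ implies $\ell(v)\le\overline d_S(v)+\delta k$, and
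- (b) $v\in C_\ell$ implies $\overline d_S(v)\le\ell(v)+2\delta k$.

We call $\ell$ a *sketch* of $S$ if it is incorrect at no more than $(\delta k)^2/n$ vertices.

We list sketches with the median-of-averages sampler of [3]. It uses the following standard property of walks on explicit expanders.

**Lemma 1 ([3, 9]).** Let $\Omega=\{0,1\}^{2j}$ and $0<\beta\le1/2$. There is a family of $|\Omega|\beta^{-O(1)}$ sequences in $\Omega^r$, with $r=O(\log(1/\beta))$, each computable from its index in time polynomial in $j$ and $r$. In a random sequence of the family, every entry is uniform. For every $W\subseteq\Omega$ with $|W|\le|\Omega|/10$, the probability that at least half of the entries lie in $W$ is at most $\beta$.

**Lemma 2 (Listing sketches).** In time $2^{O(\Lambda\log\min\{k,\Lambda\})}n^{O(1)}$ and polynomial space, one can enumerate a list that contains a sketch of every $k$-biplex of $G$.

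*Proof.* Identify the vertices with distinct elements of a field $\mathbb F$ of size $n'=2^j\in[n,2n)$. Fix $I\subseteq\mathbb F$ of size $q=\lceil10n'/(\delta^2k)\rceil=O(\Lambda)$. A seed $(y,z)\in\mathbb F^2$ defines the sample $(y+iz)_{i\in I}$. For a random seed, its points are uniform and pairwise independent.

Fix a $k$-biplex $S$ and a vertex $v$, and let $d=\overline d_S(v)$. Estimate $d$ by $n'/q$ times the number of sample positions that fall in $S\cap\overline N(v)$. The estimate has mean $d$ and variance at most $n'd/q\le\delta^2kd/10$. By Chebyshev's inequality, its error exceeds $\delta\max\{k,d\}$ for at most a tenth of the seeds.

Take $r$ seeds from Lemma 1, and let $\ell(v)$ be the median of the $r$ estimates. With probability at least $1-\beta$,
$$|\ell(v)-d|\le\delta\max\{k,d\}.$$
This inequality gives (a), since $d\le k$ for $v\in S$. For $v\in C_\ell$ it forces $d\le2k$, and so it gives (b). Hence some sequence of seeds makes $\ell$ incorrect at no more than $\beta n$ vertices.

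The function $\ell$ depends on $S$ only through the set of sample positions that fall in $S$. We try every sequence of seeds and every subset of the $rq$ positions. This gives $2^{O(\Lambda\log(1/\beta))}n^{O(1)}$ functions.

It remains to choose $\beta$. Either of the following choices works, and we use the cheaper one.

- Take $\beta=(\delta k/n)^2$. Then $\log(1/\beta)=O(\log\Lambda)$, and the list contains a sketch of $S$.
- Take $\beta=1/k$, and also try all ways of overwriting at most $n/k$ values by numbers in $\{0,\dots,k\}\cup\{2k\}$. This multiplies the length by at most $(ek(k+2))^{n/k}=2^{O(\Lambda\log k)}$. An incorrect vertex $v$ is repaired by the value $\overline d_S(v)$ if $v\in S$, and by $2k$ otherwise. ∎

### 3.2 From a Sketch to a Biplex

We first show how to round a fractional solution, using pessimistic estimators [17].

**Lemma 3 (Rounding).** Let $H$ be a simple graph on a set $W$, and let $y,w^1,w^2,w^3\in[0,1]^W$ be rational. Suppose that $\mu_v:=\sum_{u\in N_H(v)}y_u\le k$ for all $v$, and that $m_i:=w^i\cdot y\ge k/2$ for all $i$. In polynomial time one can find $S\subseteq W$ such that
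$$|N_H(v)\cap S|\le\mu_v+\delta k\quad(v\in S),\qquad w^i(S)\ge(1-2\delta)m_i\quad(i=1,2,3).$$

*Proof.* Let $X_v$ be independent Bernoulli variables with means $y_v$. Put $D_v=\sum_{u\in N_H(v)}X_u$ and $t_v=\lceil\mu_v+\delta k\rceil$, and define
$$\Phi=\sum_{i=1}^3\left[\frac{(w^i\cdot X-m_i)^2}{\delta^2m_i^2}+\frac1{\delta m_i}\sum_v w^i_vX_v(1+\delta)^{D_v-t_v}\right].$$
The variance of $w^i\cdot X$ is at most $m_i$. Moreover,
$$\mathbb E(1+\delta)^{D_v-t_v}\le e^{\delta\mu_v-(\mu_v+\delta k)\ln(1+\delta)}\le e^{k(\delta-(1+\delta)\ln(1+\delta))}\le e^{-\delta^2k/3}\le\delta^4 .$$
The second step holds because the exponent increases with $\mu_v$, and the last step uses (1). Since $X_v$ and $D_v$ are independent, $\mathbb E\Phi\le3(2/84+\delta^3)<1$.

Conditional expectations of $\Phi$ can be computed exactly in polynomial time. Fixing the variables one at a time therefore gives an outcome with $\Phi<1$. For each $i$, the chosen vertices then have weight at least $(1-\delta)m_i$, and those among them with $D_v\ge t_v$ have weight at most $\delta m_i$. Deleting the latter gives $S$. ∎

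Now fix a function $\ell$ and integers $a,b\ge(2-\delta)k$, and write $C=C_\ell$. Put $w_u=1-\ell(u)/b$ for $u\in C\cap U$, and $w_v=0$ for $v\in C\cap V$. Note that $2/5\le w_u\le1$ on $C\cap U$. The program $\mathrm{LP}(\ell,a,b)$ maximizes $w\cdot x$ over $x\in[0,1]^C$ and $\xi\in\mathbb R_{\ge0}^C$, subject to
$$\sum_{u\in\overline N(v)\cap C}x_u\le\ell(v)+2\delta k+\xi_v\quad(v\in C),$$
$$\sum_{v\in C}\xi_v\le(\delta k)^2,\qquad\sum_{u\in C\cap U}x_u=a,\qquad\sum_{v\in C\cap V}x_v=b.$$
The slack variables $\xi_v$ absorb the errors of the sketch, whose positions we do not know.

**Lemma 4.** If $\mathrm{LP}(\ell,a,b)$ is feasible with optimum $z$, one can find in polynomial time a $k$-biplex $S$ with $|U_S|\ge(1-9\delta)a$, $|V_S|\ge(1-9\delta)b$ and $|E_S|\ge(1-39\delta)bz$.

*Proof.* Let $(x,\xi)$ be optimal. The set $W=\{v\in C:\xi_v\le\delta k\}$ omits at most $\delta k$ vertices of $C$. Let $H=\overline G[W]$, and let $y=(1-5\delta)x$ on $W$. For $v\in W$,
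$$\mu_v\le(1-5\delta)(\ell(v)+3\delta k)\le(1-\delta)k .$$

Let $w^1,w^2$ be the indicator vectors of the two sides, and let $w^3=w$. Each satisfies $w^i\cdot x\ge3k/4$, so $w^i\cdot y\ge(1-7\delta)\,w^i\cdot x\ge k/2$. Lemma 3 gives a $k$-biplex $S$ with $w^i(S)\ge(1-9\delta)\,w^i\cdot x$. This proves the two size bounds.

For $u\in U_S$ we have $\overline d_S(u)\le\ell(u)+4\delta k\le\ell(u)+3\delta b$. Hence
$$d_S(u)\ge(1-9\delta)b-\ell(u)-3\delta b=b(w_u-12\delta)\ge(1-30\delta)bw_u .$$
Summing over $U_S$ gives the edge bound. ∎

### 3.3 Implementation Details

**Algorithm 1: The sketch-based algorithm**

1. If (1) fails, solve the instance by exhaustive search and stop.
2. For each function $\ell$ listed by Lemma 2, and all integers $a,b\in[(2-\delta)k,\,n]$, solve $\mathrm{LP}(\ell,a,b)$. If it is feasible, apply Lemma 4.
3. Among the resulting $k$-biplexes with at least $(1-\varepsilon)\theta$ vertices on each side, return one with the most edges.

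**Theorem 1.** Algorithm 1 solves $\varepsilon$-approximate maximum $k$-biplex search deterministically, in polynomial space and in time $2^{O(\Lambda\log(2\min\{k,\Lambda\}))}n^{O(1)}$.

*Proof.* Suppose first that (1) fails. If $\varepsilon^2k\le1$, then $\Lambda=n$. Otherwise $\varepsilon^{-2}\le\min\{k,\Lambda\}$ and $n=\Lambda\varepsilon^2k=O(\Lambda\log(1/\varepsilon))$. In both cases exhaustive search meets the bound.

Now suppose that (1) holds. The time and space bounds follow from Lemmas 2 and 4. Let $S^*$ be an optimal solution, let $\ell$ be a listed sketch of it, and let $S'$ consist of the vertices of $S^*$ at which $\ell$ is correct. Then $S'\subseteq C_\ell$ by (a), and $|S^*\setminus S'|\le\delta k$. So $a=|U_{S'}|$ and $b=|V_{S'}|$ lie in the range of step 2.

Let $x$ be the indicator vector of $S'$. Put $\xi_v=n$ at incorrect vertices and $\xi_v=0$ elsewhere. By (b), this is a feasible solution of $\mathrm{LP}(\ell,a,b)$. By (a), the optimum $z$ satisfies
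$$bz\ge\sum_{u\in U_{S'}}(b-\ell(u))\ge\sum_{u\in U_{S'}}(d_{S^*}(u)-2\delta k)\ge\mathrm{OPT}-\delta k|V_{S^*}|-2\delta k|U_{S^*}| .$$
Every vertex of $S^*$ has more than $k$ neighbors in $S^*$, so the right side is at least $(1-3\delta)\mathrm{OPT}$. Lemma 4 thus yields at least $(1-42\delta)\mathrm{OPT}$ edges and at least $(1-10\delta)\theta$ vertices on each side. ∎

## 4 A Matching Lower Bound

We adopt the complement view of [5] and construct $H=\overline G$. Our aim is to encode a formula with almost $\Lambda$ clauses so that its satisfiability changes the size of a minimum $k$-BDD of $H$ by $\Omega(\varepsilon n)$. There are two obstacles.

First, a choice is visible at accuracy $\varepsilon$ only if it changes some degrees by about $\varepsilon k$. Giving each choice its own $\varepsilon k$ vertices leaves room for only $n/(\varepsilon k)$ choices. We instead superpose almost $\varepsilon^{-2}$ choices in one *reservoir* of $O(k)$ vertices, which *test* vertices read along hyperplanes.

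Second, deleting $O(\varepsilon k)$ further vertices can satisfy $\Theta(k)$ tests at once. To make this unprofitable, we lower the value of each test from one vertex to $\Theta(\varepsilon)$ vertices.

### 4.1 The Source Problem and Parameters

**Lemma 5 ([4, 6]).** There are constants $c\ge3$ and $\nu>0$ with the following property. A 3-CNF formula with $m$ clauses can be mapped in polynomial time to a graph $\Gamma_0$ whose vertices are partitioned into $N=m\operatorname{polylog}m$ triangles, each meeting at most $c$ edges. If the formula is satisfiable, then $\alpha(\Gamma_0)=N$. Otherwise $\alpha(\Gamma_0)\le(1-\nu)N$.

This is the quasilinear PCP theorem, followed by the reduction to bounded occurrence [16] and the usual reduction to independent set with one triangle per clause. We may assume that $c$ and $1/\nu$ are integers and that $\nu\le1/c$.

Put $c_1=10800/\nu$ and $\varepsilon_1=1/(27cc_1)$. Until Section 4.4 we assume
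$$k^{-1/2}\le\varepsilon\le\varepsilon_1,\qquad n\ge30(c+1)k,$$
so that $\Lambda=n/(\varepsilon^2k)$. Write $[z]_3$ for the largest power of 3 that is at most $z$. Define
$$\Delta=c_1\varepsilon k,\qquad M=\frac k{9\Delta},\qquad L=\Big\lfloor\frac n{10k}\Big\rfloor,\qquad r=2\lceil\log\Lambda\rceil,$$
$$B=\Big[\frac k{8(c+3)}\Big]_3,\qquad g=\Big[\frac\Delta9\Big]_3,\qquad J=\Big[\max\Big\{1,\frac{M^2}{4r^2}\Big\}\Big]_3 .$$
Since $c_1\sqrt k\le\Delta\le k/(27c)$, we have
$$3\le M\le\Delta/9,\qquad J\le M^2\le B,\qquad g\le B,\qquad \Omega(\Lambda/\log^2\Lambda)\le3LJ\le\Lambda. \tag{2}$$
In particular $J$ and $g$ divide $B$. Put $p=B/g$, $h=3J$ and $d=\log_3J$.

Suppose that $N\le LJ/2$. Take disjoint copies of $\Gamma_0$ with between $LJ/4$ and $LJ/2$ triangles in total. Color the triangles with $c+1$ colors so that triangles joined by an edge get different colors. Cut each color class into groups of at most $J$ triangles, using at most $L/2+c+1\le L$ groups. Finally, add isolated triangles to obtain exactly $L$ groups of $J$ triangles.

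In the resulting graph $\Gamma$, no edge joins two triangles of one group. Moreover,
$$\alpha(\Gamma)=LJ\ \text{ if the formula is satisfiable},\qquad\alpha(\Gamma)\le(1-\nu/4)LJ\ \text{ otherwise}. \tag{3}$$
Label the triangles of each group by $j\in\mathbb F_3^d$, and the vertices of each triangle by $a\in\mathbb F_3$.

The construction also uses a *shift* $\sigma=(\sigma_j)_{j\in\mathbb F_3^d}$ with entries in $\mathbb F_3$. If $J=1$, the only shift is $0$. Otherwise identify $\mathbb F_3^d$ with the field of order $J$. Each polynomial $f$ of degree less than $r$ over this field gives the shift in which $\sigma_j$ is the first coordinate of $f(j)$. There are at most $J^r=\Lambda^{O(\log\Lambda)}$ shifts, and the entries of a random shift are uniform and $r$-wise independent.

### 4.2 The Construction

For each shift $\sigma$ we build a bipartite graph $H_\sigma$. It has one *block* for each group $i$, made of six sets.

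1. **Reservoir $R_i\subseteq V$.** It consists of $h$ *cells* of $\lceil4k/(3h)\rceil$ vertices each, indexed by $x=(x_0,x')\in\mathbb F_3\times\mathbb F_3^d$. For the vertex $w=(j,a)$ of group $i$, let $P_w\subseteq R_i$ be the union of the cells with
$$x_0+\langle j,x'\rangle+\sigma_j=a .$$

2. **Caps $Y_i\subseteq U$.** These $|R_i|-k$ vertices are joined to all of $R_i$.

3. **Tests $T_i\subseteq U$.** A *vertex test* for $w$ is joined to $R_i\setminus P_w$. An *edge test* for an edge $ww'$ of $\Gamma$ is joined to $P_w\cup P_{w'}$. This union is disjoint, because $w$ and $w'$ lie in one triangle or in different groups.

   A *bundle* for a triangle has its three vertex tests and $c$ edge tests. There is one edge test for each edge meeting the triangle, and the rest are for one of its own edges. The set $T_i$ has $B/J$ numbered bundles for each triangle of group $i$. We split these $B$ bundles arbitrarily into parts $T_{i,1},\dots,T_{i,p}$ of $g$ bundles each.

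4. **Fillers $F_i\subseteq U$.** There are $k$ of them.

5. **Guards $Z_i=Z_{i,1}\cup\dots\cup Z_{i,p}\subseteq V$.** The part $Z_{i,t}$ has $2|T_{i,t}|=2g(c+3)$ vertices, each joined to all of $F_i\cup(T_i\setminus T_{i,t})$.

6. **Pads $Q_i\subseteq V$.** There are $k$ of them. Put
$$\tau_1=\lfloor2k/3-7\Delta/4\rfloor,\qquad\tau_2=\lfloor2k/3+3\Delta/2\rfloor .$$
We join tests to pads so that each vertex test of $T_i$ has exactly $k-\tau_1$ neighbors in $Z_i\cup Q_i$, and each edge test has exactly $k-\tau_2$.

We have $|T_i|\le k/8$ and $|Z_i|\le k/4\le k-\tau_2\le k-\tau_1\le k$, so step 6 is possible. Also $|R_i|\le4k/3+h\le3k/2$. Thus a block has at most $5k$ vertices, and $H_\sigma$ has at most $n/2$.

Call a set *$k$-bounded* if it induces maximum degree at most $k$ in $H_\sigma$. Put
$$K_1=|R_i|+|Z_i|+2k+gc,$$
which does not depend on $i$ or $\sigma$.

### 4.3 Analysis

The first lemma says that a reservoir can store all $J$ choices of its group at once.

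**Lemma 6 (Superposition).** Let $I$ contain exactly one vertex of each triangle of $\Gamma$. For some shift, every $R_i$ has a subset $R_i^*$ of size exactly $k$ such that, for each vertex $w$ of group $i$, the number $|R_i^*\cap P_w|$ is within $\Delta/4$ of
$$k/3+2\Delta\quad\text{if }w\in I,\qquad\qquad k/3-\Delta\quad\text{if }w\notin I .$$

*Proof.* Fix a group $i$. For a cell $x$ and a triangle $j$, let $\psi_j(x)=2$ if the cell lies in $P_w$ for the vertex $w\in I$ of that triangle. Let $\psi_j(x)=-1$ otherwise. Put $\Psi(x)=\sum_j\psi_j(x)$.

We first find a shift with $|\Psi(x)|\le M$ for all cells of all reservoirs. This is immediate if $J=1$. Otherwise choose the shift at random. For a fixed cell, the variables $\psi_j(x)$ are $r$-wise independent, have mean zero, and are at most 2 in absolute value. In the expansion of $\Psi(x)^r$, a term in which some index occurs exactly once has mean zero. Every other term has at most $r/2$ distinct indices, so
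$$\mathbb E\,\Psi(x)^r\le2^rJ^{r/2}(r/2)^r=(r\sqrt J)^r\le(M/2)^r .$$
Hence $|\Psi(x)|>M$ has probability at most $2^{-r}\le\Lambda^{-2}$. By (2) there are $Lh\le\Lambda$ cells in all, so a suitable shift exists.

Next, assign to cell $x$ the amount
$$y_x=\frac{k+3\Delta\Psi(x)}h .$$
Since $3\Delta M=k/3$, we have $0\le y_x\le4k/(3h)$. The amounts in $R_i$ sum to $k$.

Let $w$ lie in triangle $j$. For $j'\ne j$, the vectors $(1,j)$ and $(1,j')$ are linearly independent, so $\psi_{j'}$ sums to zero over the $h/3$ cells of $P_w$. The function $\psi_j$ is constant on these cells. The total amount in $P_w$ is therefore exactly $k/3+2\Delta$ if $w\in I$, and $k/3-\Delta$ otherwise.

Finally, round each $y_x$ up or down independently, preserving its mean. Let $u=\sqrt{h\ln(2h)}$. By Hoeffding's inequality, the total on a fixed set of cells changes by more than $u$ with probability at most $1/(2h^2)$. So some rounding has error at most $u$ on $R_i$ and on all $h$ sets $P_w$ in it.

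Here $u\le M$. Indeed, $u<3$ if $J=1$, and $u\le\sqrt{3Jr}\le2r\sqrt J\le M$ otherwise. Take the rounded number of vertices from each cell, then add or remove at most $M$ vertices to reach size $k$. Each error is at most $2M\le\Delta/4$. ∎

**Lemma 7 (Completeness).** If $\alpha(\Gamma)=LJ$, then some $H_\sigma$ has a $k$-bounded set of size $L(K_1+g)$. Its number of vertices on each side depends only on the parameters.

*Proof.* Apply Lemma 6 to an independent set $I$ of size $LJ$. In block $i$ keep

- the set $R_i^*$, and all caps, guards and pads;
- all edge tests, and the vertex tests for vertices of $I$;
- exactly $k-(p-1)g(c+1)$ fillers.

Each part $T_{i,t}$ keeps $g(c+1)$ tests. The block therefore keeps $|R_i|+g(c+1)$ vertices of $U$ and $|Z_i|+2k$ vertices of $V$, which is $K_1+g$ in total.

Every cap and every guard has exactly $k$ kept neighbors. Fillers and pads have degree at most $k/4$. A reservoir vertex is joined to at most $k/2$ caps, at most $k/8$ tests of its own block, and at most $Bc\le k/8$ tests of other blocks.

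By Lemma 6, a kept vertex test has at most $2k/3-7\Delta/4$ kept reservoir neighbors, hence at most $\tau_1$. An edge of $\Gamma$ has at most one end in $I$, so an edge test has at most $2k/3+3\Delta/2$ of them, hence at most $\tau_2$. Thus every kept test has at most $k$ kept neighbors. ∎

**Lemma 8 (Soundness).** For every shift, every $k$-bounded set $S$ of $H_\sigma$ satisfies $|S|\le LK_1+g\,\alpha(\Gamma)/J$.

*Proof.* Define the *loss* of block $i$ by
$$\lambda_i=(k-|S\cap R_i|)^++\tfrac12|Z_i\setminus S|+|Q_i\setminus S| .$$
If $|S\cap R_i|>k$, then $S$ contains no cap of $Y_i$. So in every case
$$|S\cap(R_i\cup Y_i)|\le|R_i|-(k-|S\cap R_i|)^+. \tag{4}$$

We claim that
$$|S\cap(T_i\cup F_i)|\le k+\tfrac1p|S\cap T_i|+\tfrac12|Z_i\setminus S|. \tag{5}$$
Whenever $S$ meets $Z_{i,t}$, the left side is at most $k+|S\cap T_{i,t}|$. There are three cases.

- If $S$ meets every part of $Z_i$, average this bound over $t$.
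- If $S$ meets one part $Z_{i,t}$ and misses another, use $|T_{i,t}|\le\frac12|Z_i\setminus S|$.
- If $S$ misses $Z_i$, use $|F_i|=k$ and $|T_i|=\frac12|Z_i|$.

This proves (5). Adding (4), (5) and the kept guards and pads shows that $S$ has at most
$$K_1-gc+\tfrac1p|S\cap T_i|-\lambda_i \tag{6}$$
vertices in block $i$.

Call a block *intact* if $\lambda_i<\Delta/3$. Since $|T_i|/p=g(c+3)$ and $\Delta/3\ge3g$, a block that is not intact contributes at most $K_1$.

A test in $S\cap T_i$ has at most $\tau+|(Z_i\cup Q_i)\setminus S|$ reservoir neighbors in $S$, where $\tau$ is $\tau_1$ or $\tau_2$ according to its type. So if an intact block keeps a vertex test for $w$, then
$$|S\cap P_w|\ge k-\tau_1-2\lambda_i>k/3+13\Delta/12 .$$
If an intact block keeps an edge test for $ww'$, then
$$|S\cap P_w|+|S\cap P_{w'}|\le\tau_2+2\lambda_i<2k/3+13\Delta/6 .$$
Hence intact blocks cannot keep tests for all three of $w$, $w'$ and $ww'$.

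Let $L'$ blocks be intact. Fix one of the $B/J$ bundle numbers, and consider the bundles with that number in intact blocks. Let $W$ be the set of vertices of $\Gamma$ whose vertex tests in these bundles are kept, and let $e(W)$ be the number of edges inside $W$. Each such edge has a test in these bundles that is not kept. So these bundles keep at most
$$|W|+cJL'-e(W)\le\alpha(\Gamma)+cJL'$$
tests. Summing over the bundle numbers and dividing by $p$ gives
$$\sum_{i\text{ intact}}\tfrac1p|S\cap T_i|\le g\,\alpha(\Gamma)/J+gcL' .$$
Together with (6), this proves the lemma. ∎

### 4.4 The Reduction and Its Running-Time Bound

**Theorem 2.** There are constants $\varepsilon_0,c_0>0$, with $1/\varepsilon_0$ an integer, for which the following holds. Let $\varepsilon\le\varepsilon_0$ and $1\le k\le\varepsilon_0n$, and let $\varphi$ be a 3-CNF formula with at most $\Lambda/(\log\Lambda)^{c_0}$ clauses. In time $\Lambda^{O(\log\Lambda)}n^{O(1)}$ one can compute an integer $K\in[n/2,n]$ and a list of $n$-vertex bipartite graphs such that:

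1. If $\varphi$ is satisfiable, some listed graph has a $k$-biplex with sides of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$.
2. Otherwise, every $k$-biplex of every listed graph has at most $K-5\max\{\varepsilon n,1\}$ vertices.

*Proof.* We first build graphs $H$ on at most $n/2$ vertices whose largest $k$-bounded sets show the required gap.

**Case 1: $k\ge\varepsilon_1^{-2}$.** If $\varepsilon<k^{-1/2}$, increase it to $1/\lfloor\sqrt k\rfloor\le\varepsilon_1$. This changes $\Lambda$ by a factor of at most 4. For small $\varepsilon_0$, the assumptions of Section 4.1 now hold, and $\varepsilon n\ge1$. For large $c_0$, (2) gives $N\le LJ/2$. We list $H_\sigma$ for every shift. By (3) and Lemmas 7 and 8, the gap is at least
$$\frac{\nu gL}4\ge\frac\nu4\cdot\frac\Delta{27}\cdot\frac n{20k}=5\varepsilon n .$$

**Case 2: $k<\varepsilon_1^{-2}$.** Here a standard gadget in the style of [22] suffices. Let $\Gamma$ consist of disjoint copies of $\Gamma_0$, with $N'$ triangles and $e$ edges in total. Subdivide every edge three times. Attach $k$ leaves to each original vertex and $k-1$ leaves to each subdivision vertex. The resulting graph $H$ is bipartite and has $O(N')$ vertices. For large $c_0$, we can take $N'=\Omega(n)$ while keeping at most $n/2$ vertices.

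A minimum $k$-BDD of $H$ has size $e+3N'-\alpha(\Gamma)$. For the upper bound, delete a minimum vertex cover of $\Gamma$. On each edge, choose an end in the cover and delete the subdivision vertex farthest from it.

For the lower bound, we may assume that no leaf is deleted, since its neighbor can be deleted instead. Let $W$ be the set of surviving original vertices. Every edge loses a subdivision vertex, and every edge inside $W$ loses two. So at least $e+3N'-|W|+e(W)\ge e+3N'-\alpha(\Gamma)$ vertices are deleted.

The gap is thus at least $\nu N'$, which is at least $5\varepsilon_0n\ge5\max\{\varepsilon n,1\}$ for small $\varepsilon_0$. In the satisfiable case, our solution deletes exactly $2N'$ vertices from one side and $e$ from the other.

**Balancing.** In both cases we know in advance the side sizes of the solution for a satisfiable formula. Add isolated vertices to $H$ until it has $n$ vertices. At least $n/2$ are added, so we can place them to make the sides of the enlarged solution differ by at most one. Let $K$ be the size of that solution. The gap is unchanged, and we output the bipartite complements. ∎

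Call functions $k(n),\varepsilon(n)$ *admissible* if they are computable in time $n^{O(1)}$ and, for all large $n$,
$$\varepsilon\le\varepsilon_0,\qquad1\le k\le\varepsilon_0n,\qquad\Lambda(n+1)=O(\Lambda(n)),\qquad\Lambda(n)\ge(\log n)^{1+\Omega(1)} .$$

**Theorem 3.** Assume SH, let $k(n),\varepsilon(n)$ be admissible, and let $\rho>0$. No deterministic algorithm solves $\varepsilon(n)$-approximate maximum $k(n)$-biplex search on $n$-vertex graphs in time $2^{\Lambda^{1-\rho}}n^{O(1)}$. If $k\le\varepsilon n$, this remains true when $\theta=2k+1$ and the output need only meet the edge bound.

*Proof.* Suppose that such an algorithm exists. Given a formula with $m$ clauses, find the least sufficiently large $n$ with $m\le\Lambda/(\log\Lambda)^{c_0}$. Admissibility gives $\Lambda=m^{1+o(1)}$ and $\log n\le\Lambda^{1-\Omega(1)}$.

Run the algorithm, within its time bound, on every graph from Theorem 2 with $\theta=\lfloor K/2\rfloor\ge2k+1$. If the formula is satisfiable, some run returns a $k$-biplex with at least $2(1-\varepsilon)\theta\ge K-1-\varepsilon n$ vertices. Otherwise no such $k$-biplex exists. This decides satisfiability in time $2^{m^{1-\Omega(1)}}$, contrary to SH.

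Now let $k\le\varepsilon n$ and $\theta=2k+1$. In the satisfiable case, some listed graph has
$$\mathrm{OPT}\ge\frac{K^2-1}4-\frac{kK}2\ge\frac{K(K-3k)}4 .$$
The algorithm then returns at least $K(K-4\varepsilon n)/4$ edges. In the unsatisfiable case, every $k$-biplex has at most $(K-5\varepsilon n)^2/4\le K(K-5\varepsilon n)/4$ edges. So the number of edges separates the two cases. ∎

## 5 Consequences

The first two statements follow by substitution in Theorems 1 and 3.

**Corollary 1 (Polynomial parameters).** Fix rationals $0<\kappa<1$ and $\eta\ge0$. Let $k=\lceil n^\kappa\rceil$, $1/\varepsilon=\lceil n^\eta/\varepsilon_0\rceil$ and $\lambda=\min\{1,1-\kappa+2\eta\}$. The problem is solvable in time $2^{O(n^\lambda\log n)}$. Under SH, it is not solvable in time $2^{O(n^{\lambda-\rho})}$ for any $\rho>0$.

**Corollary 2 (Polynomial time).** For fixed $\varepsilon$, the problem is solvable in polynomial time when $k=\Omega(n\log\log n/\log n)$. Under SH, it is not solvable in polynomial time for $\varepsilon=\varepsilon_0$ and $k=\lceil n/\lceil\log n\rceil^{1+\rho}\rceil$, for any rational $\rho>0$.

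Communities are usually much smaller than the graph that contains them, and the algorithm can exploit this.

**Corollary 3 (Small solutions).** Given $s$ such that some optimal solution has at most $s$ vertices, the problem is solvable in time $2^{O(s\log^2n/(\varepsilon^2k))}n^{O(1)}$.

*Proof.* If (1) fails, then $\varepsilon^2k=O(\log n)$, and we try all sets of at most $s$ vertices. Otherwise use $\beta=(\delta k/n)^2/4$ in the proof of Lemma 2, so that $r=O(\log n)$. By Markov's inequality, some sequence of seeds both yields a sketch and has at most $2rqs/n'=O(s\log n/(\varepsilon^2k))$ sample positions in the solution. It suffices to try subsets of positions of at most this size. ∎

The next corollary is the only one that uses the refutation of the Exponential Time Hypothesis. We need [8, Corollary 2]: for every fixed width and every $\rho>0$, satisfiability of CNF formulas on $n$ variables is decidable in time $O(2^{\rho n})$.

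**Corollary 4 (All $k$ at once).** For fixed $\varepsilon,\rho>0$, the problem is solvable in time $O(2^{\rho n})$ with $k$ as part of the input.

*Proof.* Theorem 1 covers all $k$ above a constant $k_1(\varepsilon,\rho)$. For $k\le k_1$, the biplex condition is a CNF formula of width $k+2$. Prescribed side sizes can be imposed by counting circuits with $O(n)$ extra variables. By self-reduction, we can therefore find a $k$-biplex for every attainable pair of side sizes $a,b\ge\theta$.

If the optimal side sizes satisfy $\max\{a,b\}\ge k/\varepsilon$, any $k$-biplex with these sizes has at least $ab-k\min\{a,b\}\ge(1-\varepsilon)\mathrm{OPT}$ edges. To cover the other case, we also try all sets of at most $2k/\varepsilon$ vertices. ∎

Recall that a $(k+1)$-plex of a general graph is a vertex set that induces maximum degree at most $k$ in the complement graph.

**Corollary 5 (Plexes).** The time bound of Theorem 1 holds for finding a $(k+1)$-plex with at least $1-\varepsilon$ times the maximum number of vertices. Under SH, the lower bound of Theorem 3 holds for this problem for all admissible $k(n),\varepsilon(n)$.

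*Proof.* We may assume $n>k$, so the optimum exceeds $k$. The exhaustive-search case and Lemmas 2 and 3 do not use bipartiteness. In the linear program, drop the two side constraints and maximize $\sum_vx_v$. A sketch of an optimal solution gives at least $1-\delta$ times the optimum. Round each solution of value at least $3k/4$ as in Lemma 4, with all weights equal to 1. This loses a further factor of at most $1-9\delta$.

For the lower bound, turn both sides of each graph from Theorem 2 into cliques. The $(k+1)$-plexes of the new graph are exactly the $k$-biplexes of the old one. ∎

## 6 Related Works

**Biplexes, plexes and bounded-degree deletion.** Exact algorithms for biplexes appear in [5, 15, 21, 23]. Wang et al. [24] use the deletion view to solve maximum $k$-plex with the degeneracy gap as parameter. Minimum $k$-BDD has an $O(\log k)$-approximation [14], and Lampis [10] gave a bicriteria scheme for it on graphs of bounded width. Those two results concern the number of deleted vertices, which is a different objective from ours.

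**Approximation by sampling.** The outline of Section 3 (sample, guess, solve a linear program, round) is due to Arora, Karger and Karpinski [2]. Fotakis, Lampis and Paschos [7] extended it to sparser instances. They approximate Max-Cut at average degree $n^\kappa$ in time $2^{O(n^{1-\kappa}\log n/\varepsilon^3)}$, and give a reduction that nearly matches the power of $n$ for constant $\varepsilon$. Wang [20] gave an approximation scheme for quasi-bicliques, where the tolerance is a fraction of the side size and is relaxed in the output. Our algorithm keeps the degree constraints exact, and under SH our lower bound determines the power of $\varepsilon$ as well.

**Ideas behind the reduction.** Spreading many numbers over one bounded vector is the idea of Kashin representations [11]. The tests form an instance of the maximum feasible subsystem problem [1]. The shifts use the standard polynomial construction of limited independence [13]. What is new here is their realization in an unweighted graph with one degree bound, together with the guards that reduce the value of a test to $1/p$.

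## 7 Conclusion

Under SH and for admissible parameters, $\varepsilon$-approximate maximum $k$-biplex search takes time $2^{\Lambda^{1\pm o(1)}}$, where $\Lambda=\min\{n,n/(\varepsilon^2k)\}$. For $\varepsilon\le k^{-1/2}$ the exponent is $n^{1\pm o(1)}$ regardless of $k$, and for larger $\varepsilon$ it falls in proportion to $1/k$.

When $k>\varepsilon n$, our lower bound uses the size threshold, and it remains open whether the edge objective alone is as hard there. It is also open whether sketches can speed up branch-and-bound solvers at moderate values of $k$.
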